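\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ra}{\rightarrow}
\newcommand{\teq}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lc}{\lambda_{\mathrm c}}
\newcommand{\argmax}{\mathop\mathrm{argmax}\limits}

\begin{document}
\title{On the Critical Degree for Locating the Source\\ of a Widespread Rumor in a Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rumor spreads by the susceptible-infected model with exponential spreading times, and its source is estimated from one snapshot. In a regular tree, the maximum likelihood estimate is known to be typically within a few edges of the source, almost regardless of the degree. We determine when this remains true in an Erd\H{o}s--R\'enyi graph with $N$ nodes and mean degree $\delta$, where $\ln N\ll\delta\ll N$, after the rumor has reached a fixed fraction $\alpha\in(0,1)$ of the nodes. There is a critical degree $(\ln N)^2/(\alpha\lc(\alpha))$, where $\lc(\alpha)$ is determined by an explicit differential equation. If $\delta$ is below it by any constant factor, the distance between the source and the estimate has the same limit distribution as in a tree of large degree, and is at most $3$ with probability about $0.99$. If $\delta$ is above it by any constant factor, every estimator fails, even when it may output $(N/\delta)^{1-\epsilon}$ candidates. We also locate the transition for rumors that have reached $o(N)$ nodes.
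\end{abstract}

\section{Introduction}
Shah and Zaman \cite{SZ11} asked how well the first node of a rumor can be inferred from the set of nodes that have heard it. Regular trees are well understood. There, the maximum likelihood (ML) estimator is correct with a limiting probability between $0.25$ and $0.31$ \cite{SZ16}, and confidence sets of bounded size exist \cite{KL}. Matsuta and Uyematsu \cite{MU} computed the limit distribution of the distance between the source and the ML estimate. This distance is at most $3$ with probability about $0.968$ for degree $3$ and about $0.985$ for degree $6$, and in their numerical results the degree hardly matters.

The question in \cite{MU} came from experiments that include networks with cycles, for which much less has been proved. Results for trees carry over to sparse random graphs as long as the rumor has not met a cycle \cite{SZ16}. For the discrete-time independent cascade model on an Erd\H{o}s--R\'enyi graph, Zhu and Ying \cite{ZY} found the source during about the first two thirds of the spreading time, and proved impossibility once every node is infected. The time at which a positive fraction of the network is infected was proposed in \cite{GNN} as a horizon beyond which the source cannot be found. In a related model of Crane and Xu \cite{CX}, a growing tree on $n$ nodes is observed together with independent noise edges. For uniform attachment, Devroye, Lugosi, and Maitra \cite{DLM} constructed bounded confidence sets for the root when the noise has mean degree $o(\ln n)$.

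In this paper, we treat the model of \cite{SZ11,MU} on an Erd\H{o}s--R\'enyi graph with $N$ nodes and mean degree $\delta$, where $\ln N\ll\delta\ll N$. We allow the rumor to reach any fixed fraction $\alpha<1$ of the nodes. For $\alpha>0$, the observed network is far from a tree, since almost none of its edges carried the rumor. We show that the degree then matters in an all-or-nothing way. Up to a critical degree of order $(\ln N)^2$, whose constant we determine, the ML estimator is asymptotically as accurate as in a tree of large degree. Beyond it, no estimator finds the source. In particular, for this model the horizon of \cite{GNN} is an obstacle only above the critical degree.

Several ideas in the proofs come from elsewhere. Belief propagation was applied to source detection in \cite{Alt}. Message passing whose Gaussian approximation diverges at a threshold, followed by a cleanup on withheld nodes, was used for hidden cliques and communities in \cite{DM,HWX}. Extracting an early subtree and using its center is the approach of \cite{DLM}. Our converse is a second moment argument whose reference measure is a mixture over a net, as in \cite{YB}. Its main new step is to make this measure dominate, pointwise, the likelihood of the network with an arbitrary small set of infected nodes removed. As a result, only the part that two spreading histories share around the source has to be counted.

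\section{Rumor Source Identification Problem}
This section defines the model and recalls the facts about trees that we need.

Let $G$ be the random graph on $N$ nodes in which each pair is an edge independently with probability $p$, and let $\delta\teq Np$. A uniformly chosen node $v_1$ is infected at time $0$. An infected node stays infected and passes the rumor along each of its edges after an independent exponential time with unit mean. Let $A_n$ be the set of the first $n$ infected nodes, and let $G_n$ be the subgraph that it induces. The observer knows $G$, $p$, and $A_n$, but neither the order nor the times of the infections. The ML estimate is
\begin{align*}
\hat V_n\teq\argmax_{v\in A_n}\Pr\{A_n\mid G,\ v_1=v\},
\end{align*}
with ties broken at random. It maximizes the probability of correct detection among all estimators, including randomized ones. We write $d_{G_n}$ for the graph distance in $G_n$.

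Throughout the paper, $N$ and $p$ depend on $n$, and as $n\ra\infty$,
\begin{align}
\frac nN\ra\alpha\in[0,1),\qquad p\ra0,\qquad \frac{\delta}{\ln N}\ra\infty,\qquad \frac{(\ln n)^2}{np}\ra\lambda\in[0,\infty].
\label{equ:assume}
\end{align}
We abbreviate ``with probability tending to one'' as w.h.p. Under \eqref{equ:assume}, $G$ is connected w.h.p., and we disregard the event that it is not.

When the degree of a regular tree tends to infinity, its first $k$ infected nodes form the \emph{uniform attachment tree} on $[k]\teq\{1,\dots,k\}$, in which each node $j\geq2$ is joined to a uniform node of $[j-1]$. The \emph{branches} at a node of a tree are the components left by deleting it. A \emph{centroid} is a node whose largest branch is smallest. In a regular tree, the ML estimate is a centroid of the infected subtree \cite{SZ11}.

\begin{thm}[cf.\ \cite{Moon,DW,BDL}]
\label{thm:tree}
Let $c_k$ be a centroid of the uniform attachment tree on $[k]$, and let $\gamma>0$.
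\begin{itemize}
\item[(a)] For every $d\geq0$, the probability that $c_k$ is at distance at least $d$ from node $1$ tends to $(\ln2)^d/d!$ as $k\ra\infty$.
\item[(b)] There is $\vartheta\in(0,1/10)$ such that, for all large $k$, with probability at least $1-\gamma$ every branch at $c_k$ has at most $(1/2-\vartheta)k$ nodes.
\item[(c)] There is $K$ such that, for all large $k$, some set of $K$ nodes computed from the unlabeled tree contains node $1$ with probability at least $1-\gamma$.
\end{itemize}
\end{thm}

Part (c) is proved in \cite{BDL}. Appendix \ref{app:tree} gives a short derivation of (a) and (b).

\section{Main Results}
This section states when the distribution in Theorem \ref{thm:tree}(a) survives in the random graph.

Let $\Psi(z)=\sum_{j\geq1}\psi_jz^j$ be the power series solution of
\begin{align}
(z\Psi'(z))'=e^{\Psi(z)}-\alpha,\qquad\Psi(0)=0,
\label{equ:ode}
\end{align}
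and let $\lc(\alpha)$ be its radius of convergence. Explicitly, $\psi_1=1-\alpha$, and for $j\geq2$, $j^2\psi_j$ is the coefficient of $z^{j-1}$ in $e^{\Psi(z)}$. Thus all coefficients are positive. For $\alpha=0$ we have $\Psi(z)=-2\ln(1-z/2)$. By induction, $\psi_j$ lies between its value for $\alpha=0$ and $(1-\alpha)^j$ times that value. Hence
\begin{align*}
\lc(0)=2,\qquad 2\leq\lc(\alpha)\leq\frac2{1-\alpha}.
\end{align*}

On one side of $\lc(\alpha)$, the cycles of the network cause no asymptotic loss.
\begin{thm}
\label{thm:positive}
Assume \eqref{equ:assume} and $\lambda>\lc(\alpha)$. Then, for every $d\geq0$,
\begin{align*}
\lim_{n\ra\infty}\Pr\{d_{G_n}(\hat V_n,v_1)\geq d\}=\frac{(\ln2)^d}{d!}.
\end{align*}
\end{thm}

On the other side, the source cannot be located by any method.
\begin{thm}
\label{thm:negative}
Assume \eqref{equ:assume} and $\lambda<\lc(\alpha)$, and fix $\epsilon\in(0,1)$. If $\Lambda$ is any list of at most $(1/p)^{1-\epsilon}$ nodes computed from $(G,A_n)$, then
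\begin{align*}
\lim_{n\ra\infty}\Pr\{v_1\in\Lambda\}=0.
\end{align*}
Moreover, every estimator $\varphi(G,A_n)\in A_n$ satisfies $d_{G_n}(\varphi,v_1)>(1-\epsilon)\ln(1/p)/\ln(3np)$ w.h.p.
\end{thm}

When $\lambda>0$, we have $1/p=n^{1-o(1)}$ in Theorem \ref{thm:negative}, so the exponent of the list size cannot be improved. For a widespread rumor, the two theorems give a critical degree.
\begin{cor}
\label{cor:degree}
Let $n/N\ra\alpha\in(0,1)$, $\delta/\ln N\ra\infty$, and $\delta=N^{o(1)}$. Put
\begin{align*}
\delta_{\mathrm c}\teq\frac{(\ln N)^2}{\alpha\lc(\alpha)}.
\end{align*}
If $\limsup\delta/\delta_{\mathrm c}<1$, then
\begin{align*}
\Pr\{\hat V_n=v_1\}\ra1-\ln2\approx0.307,\qquad
\Pr\{d_{G_n}(\hat V_n,v_1)\leq3\}\ra1-\frac{(\ln2)^4}{24}\approx0.990.
\end{align*}
If $\liminf\delta/\delta_{\mathrm c}>1$, then for each $\epsilon>0$, every estimator is w.h.p.\ at distance at least $(1-\epsilon)\ln N/\ln\delta$ from the source in $G_n$.
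\end{cor}
\begin{IEEEproof}
We have $(\ln n)^2/(np)=(1+o(1))\lc(\alpha)\delta_{\mathrm c}/\delta$. Apply Theorems \ref{thm:positive} and \ref{thm:negative} along subsequences on which this ratio converges in $[0,\infty]$.
\end{IEEEproof}

Since $\ln N/\ln\delta$ is the typical distance between two nodes, the second case is no better than a random guess to first order. Numerically, the first coefficients of $\Psi$ indicate $\lc(1/2)\approx2.93$. Thus $\delta_{\mathrm c}\approx0.68(\ln N)^2$ when half of the network has heard the rumor. If $\delta\gg(\ln N)^2$, the source is lost while $n=o(N)$, and the case $\alpha=0$ places the transition at
\begin{align*}
n=(1+o(1))\frac N{2\delta}\Big(\ln\frac N\delta\Big)^2.
\end{align*}
We do not treat $\lambda=\lc(\alpha)$, $\alpha=1$, or $\delta=O(\ln N)$.

\section{Proofs of Theorems}
We write $L\teq\ln n$, $D\teq np$, and $[x]\teq\{1,\dots,\lfloor x\rfloor\}$. The letter $C$ denotes constants that do not depend on $n$. We multiply time by $\delta$, so that each edge transmits at rate $1/\delta$.

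\subsection{Structure of the Infected Network}
The \emph{rank} of the $j$th infected node is $j$, and $T_j$ is its infection time. We number the nodes outside $A_n$ by $n+1,\dots,N$ and put $T_j\teq T_n$ for them. Let
\begin{align*}
q_{ij}\teq\frac{pe^{-|T_i-T_j|/\delta}}{1-p+pe^{-|T_i-T_j|/\delta}}\leq p.
\end{align*}
The node that infected $j$ is its \emph{parent} $\pi(j)$. The edges $\{j,\pi(j)\}$, $2\leq j\leq n$, form the \emph{infection tree}.

\begin{lem}
\label{lem:structure}
Given the order and times of the first $n$ infections, the parents are independent, and $\Pr\{\pi(j)=i\}$ is proportional to $q_{ij}$ for $i<j$. Moreover, $G$ can be realized as the union of the infection tree and an independent set of \emph{extra edges}, in which each pair $\{i,j\}$ appears independently with probability $q_{ij}$.
\end{lem}
\begin{IEEEproof}
Up to time $T_n$, an edge $\{i,j\}$ has exactly one infected end for a duration $|T_i-T_j|$. Hence the joint density of the graph, the order, the times, and the parents is proportional to
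\begin{align*}
\prod_{j=2}^n\mathbf 1\{\pi(j)<j,\ \{j,\pi(j)\}\in G\}\prod_{\{i,j\}\in G}pe^{-|T_i-T_j|/\delta}\prod_{\{i,j\}\notin G}(1-p).
\end{align*}
Dividing the factor of each pair by $1-p+pe^{-|T_i-T_j|/\delta}$ gives the claim.
\end{IEEEproof}

Let $f(s)\teq1/(\alpha+(1-\alpha)e^s)$. Then $f(0)=1$ and $f'=-f(1-\alpha f)$.

\begin{lem}
\label{lem:times}
Let $n(s)\teq|\{i:T_n-T_i>s\}|$. There is a constant $C_0$ such that w.h.p., uniformly in $1\leq i\leq j\leq n$ and $s\geq0$,
\begin{align*}
T_j-T_i=\ln(j/i)+o(L),\qquad n(s)/n=f(s)+o(1),\qquad n(s)\leq C_0ne^{-s/3}.
\end{align*}
\end{lem}
\begin{IEEEproof}
Since $\delta/\ln N\ra\infty$, the Chernoff bound and a union bound show that w.h.p.\ every set of $l$ nodes has $(1+o(1))pl(N-l)$ outgoing edges. Therefore, with independent unit exponential variables $E_l$,
\begin{align*}
T_j-T_i=(1+o(1))\sum_{l=i}^{j-1}\frac{E_l}{l(1-l/N)}.
\end{align*}
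The sum has mean $\ln\frac{j(N-i)}{i(N-j)}+O(1/i)$. By Kolmogorov's maximal inequality, its largest deviation from the mean is bounded in probability, and is $o(1)$ w.h.p.\ over $i\geq\sqrt n$. This proves the first two claims. It also gives $n(s)\leq\max\{\sqrt n,Cne^{-s/2}\}$, and $n(s)=0$ for $s>3L/2$, which imply the third.
\end{IEEEproof}

For times as in Lemma \ref{lem:times}, we have $T_n/\delta\ra0$ and $|q_{ij}-q_{in}|\leq2p(T_n-T_j)/\delta$. Hence, uniformly for $i\leq n$,
\begin{align}
\Pr\{\pi(j)=i\}=\frac{1+o(1)}{j-1}\ \ (i<j\leq n),\qquad
\max_{j\leq N}|q_{ij}-p|\leq\frac{CL}n,\qquad
\sum_{j\leq N}|q_{ij}-q_{in}|=o(L).
\label{equ:model}
\end{align}
In particular, for fixed $k$, the infection tree on $[k]$ converges in distribution to the uniform attachment tree. If $\lambda<\infty$, the Chernoff bound also shows that w.h.p.\ all degrees in $G_n$ are at most $2D$.

\subsection{Proof of Theorem \ref{thm:positive}}
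In this subsection and in Appendices \ref{app:bp} and \ref{app:filter}, we condition on times satisfying Lemma \ref{lem:times}, and we name nodes by their ranks. Of course, no estimator uses these names.

A \emph{local rule} decides whether to select an infected node by looking at its neighborhood of radius $O(\ln L)$ in $G_n$, the edges from this neighborhood to uninfected nodes, and independent random marks. The next lemma, proved in Appendices \ref{app:bp} and \ref{app:filter}, says that the early nodes can be isolated. Its proof uses only the independence in Lemma \ref{lem:structure} and the estimates \eqref{equ:model}.

\begin{lem}
\label{lem:filter}
Let $\lc(\alpha)<\lambda<\infty$. There is $c\in(0,1)$ with the following property. For every $\beta\in(0,c/4]$ and $\gamma>0$, there are $\beta_*>0$, a fixed family of $n^{o(1)}$ local rules, and a way to choose one of them from the observation and the marks, such that the selected set $S$ satisfies
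\begin{align*}
[n^{\beta_*}]\subset S\subset[n^{1.01\beta}],\qquad|S|\geq n^\beta
\end{align*}
with probability at least $1-\gamma-o(1)$.
\end{lem}

From now on, $c_k$ is a centroid of the infection tree on $[k]$.

\begin{lem}
\label{lem:centroid}
Let $\lambda>\lc(\alpha)$. For every $\gamma'>0$ and every sufficiently large fixed $k$, there is a randomized estimator $\hat c$ with $\limsup_n\Pr\{\hat c\neq c_k\}\leq\gamma'$.
\end{lem}
\begin{IEEEproof}
If $\lambda=\infty$, the observer first adds each pair as an edge independently with probability $L^2/(2\lc(\alpha)n)$. This preserves \eqref{equ:model}, with $p$ replaced by the new edge density. So we may assume $\lambda<\infty$.

Let $\gamma=\gamma'/4$. Apply Lemma \ref{lem:filter} with $c/4$ to obtain a set $S_0\supset[n^{\beta_*}]$. Apply it again with some $\beta\leq\min\{c/4,\beta_*/2\}$ to obtain a set $S$. W.h.p.\ there is no extra edge inside $[n^{0.3}]$. If both applications succeed, $S_0$ therefore induces a subforest of the infection tree, and $S$ lies in the component of node $1$. Let $\hat c$ be the node of this component each of whose branches contains less than half of $S$. There is at most one such node. If the construction fails, $\hat c$ is arbitrary.

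Let $a_l(x)$ be the first node of $[l]$ on the tree path from $x$ to $1$. For $x>l$, it depends only on the parents of nodes outside $[l]$, and it has two properties.
\begin{itemize}
\item[(i)] It is uniform on $[l]$ up to a factor $1+o(1)$. This follows from \eqref{equ:model} by conditioning on the node from which the path enters $[l]$.
\item[(ii)] For distinct $x,y>l$, the pair $(a_l(x),a_l(y))$ is within $C/l$ of an independent pair in total variation. Indeed, by (i), a path visits an earlier node $j$ with probability at most $2/j$. So two independent paths meet outside $[l]$ with probability at most $C/l$, and the true paths are independent until they meet.
\end{itemize}

Suppose that the event of Theorem \ref{thm:tree}(b) holds. By merging branches greedily, we partition $[k]$ into at most seven groups of size at most $(1/2-\vartheta)k$, one of which is $\{c_k\}$ and the others of which are unions of branches at $c_k$. Assign every infected node $x$ to the group of $a_k(x)$. Each branch at $c_k$ of the whole infection tree then lies in one group. Thus $\hat c=c_k$ if each group contains less than half of $S$.

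Let $m$, $k_1$, and $k_2$ be the integer parts of $n^{1.01\beta}$, $n^{\beta/2}$, and $n^{\beta/4}$. By (i), (ii), and Chebyshev's inequality, each group contains at most a fraction $1/2-\vartheta/2$ of $[k_2]$, except with probability $C/(k\vartheta^2)+o(1)$. It remains to compare $S$ with $[k_2]$.

Call $(x,y)\in[m]^2$ \emph{bad} unless $a_{k_1}(x)$ and $a_{k_1}(y)$ are distinct and larger than $k_2$. By (i) and (ii), the expected number of bad pairs is $O(m^2n^{-\beta/4})$. So w.h.p.\ there are at most $m^2n^{-\beta/5}$ of them. For each rule in the family that produces $S$, let $S^-$ be the part of $[m]$ that the rule selects when the tree edges inside $[k_1]$ are omitted. Condition on everything except the parents of the nodes in $[k_1]\setminus[k_2]$. This fixes $S^-$, the bad pairs, and the groups within $[k_2]$. Suppose that $|S^-|\geq n^\beta/2$. By (i), the fraction of $S^-$ in a group has conditional mean within $o(1)$ of the fraction of $[k_2]$ in that group. By (ii), its conditional variance is at most
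\begin{align*}
C/k_2+4n^{-2\beta}m^2n^{-\beta/5}\leq n^{-\beta/10}.
\end{align*}
Hence w.h.p.\ the two fractions differ by $o(1)$ for all such rules simultaneously. For the rule actually chosen, locality and the degree bound show that $S$ and $S^-$ differ in at most $k_1(3D)^{O(\ln L)}=o(n^\beta)$ nodes. Thus each group contains less than half of $S$. The total error probability is at most $3\gamma+C/(k\vartheta^2)+o(1)$.
\end{IEEEproof}

We now turn to the ML estimator. Let $P_k(x)\teq\Pr\{v_1=x\mid G,A_k\}$, where we no longer condition on the times. Given $G$, the sets $A_j$ form a Markov chain. Hence $\Pr\{\varphi=v_1\}=\E P_k(\varphi)$ for every randomized estimator $\varphi$ based on $(G,A_n)$. The optimality of $\hat V_n$ and Lemma \ref{lem:centroid} give
\begin{align}
\E P_k(\hat V_n)\geq\E P_k(\hat c)\geq\E P_k(c_k)-\gamma'-o(1).
\label{equ:opt}
\end{align}

For fixed $k$, w.h.p.\ $A_k$ induces a tree and all degrees in $G$ are $(1+o(1))\delta$. Then all possible infection orders of $A_k$ have the same probability up to a factor $1+o(1)$. Up to such a factor, $P_k(x)$ is thus proportional to the number of orders that start at $x$. Moving from $x$ to a neighbor in a branch of size $s$ multiplies this number by $s/(k-s)$ \cite{SZ11}. Consequently, $P_k(x)\leq(1+o(1))P_k(c_k)$ for all $x$. On the event of Theorem \ref{thm:tree}(b), we even have $P_k(x)\leq(1-\vartheta)P_k(c_k)$ for all $x\neq c_k$.

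Fix $\gamma>0$, and take $\vartheta$ and $K$ from Theorem \ref{thm:tree}. Part (c) gives $\E\min\{1,KP_k(c_k)\}\geq1-\gamma-o(1)$. So $P_k(c_k)\geq1/(2K)$ except with probability $2\gamma+o(1)$. Together with \eqref{equ:opt}, this yields
\begin{align*}
\Pr\{\hat V_n\neq c_k\}\leq3\gamma+2K\gamma'/\vartheta+o(1).
\end{align*}
Choosing $\gamma'=\gamma\vartheta/K$, we conclude that $\lim_k\limsup_n\Pr\{\hat V_n\neq c_k\}=0$.

Finally, all expected degrees in $G_n$ are $O(L^2)$. Hence the expected number of paths of length at most $k$ that join two nodes of $[k]$ and use an extra edge is $pL^{O(1)}=o(1)$. So $d_{G_n}(c_k,v_1)$ is w.h.p.\ the distance in the infection tree, and Theorem \ref{thm:positive} follows from Theorem \ref{thm:tree}(a).

\subsection{Proof of Theorem \ref{thm:negative}}
W.h.p.\ every ball of radius $d$ in $G_n$ has at most $(3D)^d$ nodes, so the claim on distances follows from the claim on lists. If $\lambda=0$, choose $n'\ra\infty$ with $(\ln n')^2/(n'p)\ra1<\lc(0)$. Then $n'=o(n)$ and $1/p\leq n'$, and $A_n$ can be simulated from $(G,A_{n'})$. Thus it suffices to treat $0<\lambda<\lc(\alpha)$ and randomized lists of size at most $n^{1-\epsilon}$. In this case $D\asymp L^2$ and $L^2/\delta\ra\alpha\lambda$. In this subsection and in Appendix \ref{app:reference}, nodes carry their original labels.

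\subsubsection{Reduction to a second moment}
Fix a time $\tau$. The \emph{age} $\sigma_x$ of a node is the time since its infection, and $\sigma_x\teq0$ if it is uninfected. A \emph{history} $(\sigma,\pi)$ consists of the ages and the parents. Given $G$ and the source $v$, a history with infected set $A$ whose tree is contained in $G$ has density
\begin{align}
\delta^{-(|A|-1)}\prod_{\{x,y\}\in G}a_{xy},\qquad a_{xy}\teq e^{-|\sigma_x-\sigma_y|/\delta},
\label{equ:density}
\end{align}
with respect to the ages of $A\setminus\{v\}$. We now let $n(s)$ be the number of nodes older than $s$, and we let $b(y)$ be the number of neighbors of $y$ that are older than $y$. Let $\eta=\eta_n\geq L^{-1/4}$ tend to zero. A history is \emph{good} if $\tau\leq(1+\eta)L$, $|A|\leq n$, and the following hold.
\begin{itemize}
\item[(G1)] For all $s\geq0$, $|n(s)/n-f(s)|\leq\eta$ and $n(s)\leq C_0ne^{-s/3}$.
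\item[(G2)] For all $y\in A$, $b(y)\leq D(f(\sigma_y)+\eta)$.
\item[(G3)] Each $x\in A$ has at most $2D$ neighbors in $A$, and at most $\eta L$ nodes older than $\eta L$ are joined to $x$ by edges outside the infection tree.
\end{itemize}
If $\eta$ decreases slowly enough, then w.h.p.\ the history is good at all times $\tau\in[T_n-1/L,T_n)$. Indeed, (G1) follows from Lemma \ref{lem:times}. Condition (G2) and the degree bound follow from Lemma \ref{lem:structure} and the Chernoff bound. For the rest of (G3), the expected number of extra edges from a given node to the first $C_0n^{1-\eta/3}$ nodes is at most $n^{-\eta/4}$. So there are more than $\eta L$ such edges with probability at most $n^{-\eta^2L/4}=o(1/n)$. Therefore
\begin{align}
\Pr\{v_1\in\Lambda\}\leq o(1)+L\int_0^{(1+\eta)L}\Pr\{v_1\in\Lambda,\ \text{good at time }\tau\}\,d\tau.
\label{equ:fixedtime}
\end{align}

For fixed $\tau$, let $F_v(G,A)$ be the probability, given $G$ and the source $v$, of a good history with infected set $A$. By the Markov property, the integrand in \eqref{equ:fixedtime} equals $N^{-1}\sum_v\E\sum_AF_v(G,A)\chi_v(G,A)$ for some $\chi_v\in[0,1]$ with $\sum_v\chi_v\leq n^{1-\epsilon}$. We will find a function $Q(G,A)\geq0$ such that, uniformly in $\tau$ and $v$,
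\begin{align}
\E\sum_AQ(G,A)\leq4,\qquad\E\sum_A\frac{F_v(G,A)^2}{Q(G,A)}\leq\frac Nn\,n^{o(1)},
\label{equ:goal}
\end{align}
where $0/0\teq0$. By the Cauchy--Schwarz inequality, the integrand is then at most $n^{-\epsilon/2+o(1)}$, which proves the theorem.

\subsubsection{The reference measure}
Let $W$ be a set of $K$ nodes, and let $H$ be a graph on the other nodes. Consider the spreading process on $H$ that starts with no infected node, and in which every uninfected node is also infected from outside at rate $g(s)/N$ at time $\tau-s$. Its ages at time $\tau$ have the probability density
\begin{align*}
w_g(H,\sigma)\teq\prod_{y:\sigma_y>0}\Big(\frac{g(\sigma_y)}N+\frac{b(y)}\delta\Big)\prod_{\{x,y\}\in H}a_{xy}\prod_{y\notin W}\exp\Big(-\int_{\sigma_y}^\tau\frac{g(s)}N\,ds\Big),
\end{align*}
where $b(y)$ is computed in $H$. We call $g$ \emph{$K$-admissible} if $e^{-s/\delta}g(s)$ is nonincreasing on $[0,\tau)$ with values in $[1/2,K]$. We call $(H,\sigma)$ \emph{regular} if, with $n(s)$ also computed in $H$, for all $s\geq0$,
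\begin{align}
|n(s)/n-f(s)|\leq2\eta,\qquad n(s)\leq C_0ne^{-s/3},\qquad\sum_{y:\sigma_y>0}\big(b(y)-Df(\sigma_y)\big)_+\leq2\eta nD.
\label{equ:regular}
\end{align}
Let $K_0\teq n/L^{3/2}$. Deleting at most $K_0$ nodes from a good history leaves a regular pair. Let $Z_g(H,A')$ be the integral of $w_g(H,\sigma)$ over the ages with infected set $A'$. When $K\leq K_0$, we restrict this integral to regular pairs.

The next lemma is the key to the converse. Its proof is in Appendix \ref{app:reference}.

\begin{lem}
\label{lem:reference}
Fix $\theta\in(0,1/4)$. Put $\kappa_K\teq((1-\theta)n/N)^K$ for $K\leq K_0$, and $\kappa_K\teq(K/(eN))^K$ for $K>K_0$. For large $n$, there is $Q\geq0$ with $\E\sum_AQ(G,A)\leq4$ that has the following property. For every $W$ of size $K\in[n]$ and every $K$-admissible $g$, there is a function $R_g\geq0$ such that
\begin{align*}
Q(G,A)&\geq\kappa_KR_g(G-W,A\setminus W)&&\text{for all $G$ and all $A\supset W$},\\
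\sum_{A'}\frac{Z_g(H,A')^2}{R_g(H,A')}&\leq e^{o(K+L)}&&\text{for all $H$}.
\end{align*}
The error term is uniform in $\tau\leq2L$, $W$, $g$, and $H$.
\end{lem}

\subsubsection{Two histories}
By \eqref{equ:density}, $F_v(G,A)^2$ is an integral over two good histories $(\sigma,\pi)$ and $(\sigma',\pi')$. Let $W$ be the set of infected nodes whose path to $v$ is the same in both infection trees, and let $K=|W|$. The \emph{pattern} of the two histories consists of the common tree on $W$ and both age vectors on $W$. The set $W$ is closed under taking parents, and no edge between $W$ and its complement belongs to both trees. We fix a pattern and bound its contribution to \eqref{equ:goal}.

For $x\in W$, let $r_x\teq\exp(-(\sigma'_x-\eta L)_+/\delta)$, and let
\begin{align*}
g(s)\teq\sum_{x\in W:\ \sigma_x>s}r_xe^{-(\sigma_x-s)/\delta}.
\end{align*}
Define $r'_x$ and $g'$ by exchanging the two histories. Since $\sigma_v=\sigma'_v=\tau$ and $\tau/\delta\ra0$, both $g$ and $g'$ are $K$-admissible. By Lemma \ref{lem:reference}, we may replace $Q$ by $\kappa_K\sqrt{R_gR_{g'}}$, which does not depend on the edges that meet $W$.

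Suppose that $y\notin W$ and $\pi(y)=x\in W$. Then $\{x,y\}$ lies outside the second tree. By (G3) for the second history, $a'_{xy}\leq r_x$ for all but $\eta L$ such nodes $y$. Since $r_x^{-\eta L}=e^{o(1)}$, we may replace $a'_{xy}$ by $r_x$ on all these edges at a total cost $e^{o(K)}$. We do the same with the histories exchanged. After this, we retain only three consequences of goodness: (G1), regularity outside $W$ if $K\leq K_0$, and the fact that at most $4DK$ edges of the two trees leave $W$. None of them involves the remaining edges of $G$ that meet $W$.

Now average over all pairs that meet $W$. Inside $W$, each of the $K-1$ tree edges gives a factor at most $p/\delta^2$, and every other pair gives at most $1$. A pair $x\in W$, $y\notin W$ gives
\begin{align*}
\begin{cases}
r_xa_{xy}/N&\text{if }\pi(y)=x,\\
r'_xa'_{xy}/N&\text{if }\pi'(y)=x,\\
1-p+pa_{xy}a'_{xy}&\text{otherwise}.
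\end{cases}
\end{align*}
Here we have included the factor $1/\delta$ that \eqref{equ:density} assigns to each tree edge. The third expression is at most $\exp(-p(1-a_{xy}a'_{xy}))$. Multiplying the first two by this exponential as well costs at most $e^{4pDK}=e^{o(K)}$ in total. We split its exponent as
\begin{align}
1-aa'=r_x(1-a)+r'_x(1-a')+(1-r_x)(1-a)+(1-r'_x)(1-a')-(1-a)(1-a'),
\label{equ:split}
\end{align}
where $a=a_{xy}$ and $a'=a'_{xy}$.

For the first term of \eqref{equ:split}, we have $\sum_{x\in W}pr_x(1-a_{xy})\geq\int_{\sigma_y}^\tau g(s)\,ds/N$. Summing over the possible parents of an infected $y\notin W$ gives $g(\sigma_y)/N+b(y)/\delta$. Together with the edges of $H=G-W$, these factors are therefore at most $w_g(H,\sigma)$. The second term gives $w_{g'}(H,\sigma')$ in the same way.

By (G1), the sums of $\sigma_y$, $\sigma_y^2$, $\sigma'_y$, and $\sigma_y'^2$ over all nodes are $O(n)$. For the last term of \eqref{equ:split}, this gives
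\begin{align*}
\sum_{y\notin W}p(1-a_{xy})(1-a'_{xy})\leq\frac p{\delta^2}\sum_y(\sigma_x+\sigma_y)(\sigma'_x+\sigma'_y)\leq\frac{\sigma_x\sigma'_x}\delta+o(1).
\end{align*}
The third and fourth terms are nonnegative. If $K\leq K_0$, then $1-r_x\geq(\sigma'_x-o(L))/\delta$ and $\sum_{y\notin W}p(1-a_{xy})\geq\sigma_x-o(L)$. In that case each of these two terms, multiplied by $p$ and summed over $y$, is at least $\sigma_x\sigma'_x/\delta-o(1)$.

It remains to integrate over the ages outside $W$. For every $H$, the Cauchy--Schwarz inequality and Lemma \ref{lem:reference} give
\begin{align*}
\sum_{A'}\frac{Z_g(H,A')Z_{g'}(H,A')}{\sqrt{R_g(H,A')R_{g'}(H,A')}}\leq e^{o(K+L)}.
\end{align*}
Hence a pattern with $K\leq K_0$ contributes at most
\begin{align}
e^{o(K+L)}\kappa_K^{-1}\Big(\frac p{\delta^2}\Big)^{K-1}\prod_{x\in W}e^{-\sigma_x\sigma'_x/\delta}.
\label{equ:pattern}
\end{align}
For $K>K_0$, the same bound holds with $C^K$ in place of the product.

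\subsubsection{Summation over patterns}
First let $K>K_0$. By (G1), $\sum_{x\in A}e^{\sigma_x/4}\leq Cn$. Jensen's inequality then gives $\sum_{x\in W}\sigma_x\leq CK\ln L$, and likewise for $\sigma'$. So the two age vectors range over a set of volume at most $(C\ln L)^{2K}$. There are at most $e^KN^{K-1}$ trees with $K$ nodes that contain $v$. The total contribution of these patterns is therefore at most
\begin{align*}
n^{o(1)}\,\delta\sum_{K>K_0}\Big(\frac{CL^{3/2}(\ln L)^2}D\Big)^K=o\Big(\frac Nn\Big).
\end{align*}

Next let $K\leq K_0$. Substitute $\sigma_x=(1+\eta)Lu_x$ and $\sigma'_x=(1+\eta)Lu'_x$. The set $W$ can be chosen in at most $N^{K-1}/(K-1)!$ ways, and $N\cdot(p/\delta^2)\cdot(N/n)=1/D$. By \eqref{equ:pattern}, for large $n$, each node other than $v$ has weight at most
\begin{align*}
\lambda^+e^{-\alpha\lambda u_xu'_x}\,du_x\,du'_x,\qquad\lambda^+\teq\frac\lambda{1-2\theta}.
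\end{align*}
Both coordinates decrease from a parent to its child. Let $Y(u,u')$ be the total weight of all such trees below a root with coordinates $(u,u')$. The contribution of these patterns is at most $(N/n)n^{o(1)}Y(1,1)$. By the exponential formula, $Y$ is the increasing limit of the iterates, started from $1$, of the monotone map
\begin{align}
Y\mapsto\exp\Big(\lambda^+\int_0^u\!\!\int_0^{u'}e^{-\alpha\lambda ww'}Y(w,w')\,dw'\,dw\Big).
\label{equ:map}
\end{align}

Since $\lambda<\lc(\alpha)$, the function $\psi(u,u')\teq\Psi(\lambda uu')$ is bounded on $[0,1]^2$. By \eqref{equ:ode}, it satisfies
\begin{align}
\psi(u,u')=\lambda\int_0^u\!\!\int_0^{u'}\big(e^{\psi(w,w')}-\alpha\big)\,dw'\,dw.
\label{equ:volterra}
\end{align}
Put $M_1\teq e^{1+\max\psi}$, $M_2\teq\sqrt{2\lambda M_1}$, and $\bar\psi\teq\psi+e^{M_2(u+u'-2)}$. Choose $\theta$ so small that $(\lambda^+-\lambda)M_1\leq e^{-2M_2}/2$. Then
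\begin{align*}
\int_0^u\!\!\int_0^{u'}\big(\lambda^+e^{\bar\psi}-\alpha\lambda\big)\leq\psi+(\lambda^+-\lambda)M_1+\frac{\lambda M_1}{M_2^2}e^{M_2(u+u'-2)}\leq\bar\psi.
\end{align*}
Thus the function $e^{\bar\psi+\alpha\lambda uu'}\geq1$ is not increased by \eqref{equ:map}, and it dominates all the iterates. Hence $Y(1,1)<\infty$. This proves \eqref{equ:goal} and Theorem \ref{thm:negative}.

\appendices
\section{}\label{app:bp}
This appendix gives the first half of the proof of Lemma \ref{lem:filter}. Choose $\rho\in(0,1/2)$ with $2/\rho$ an integer, and $c\in(0,1)$, such that $\lambda_1\teq(1-\rho)\lambda$ satisfies $\lambda_1(1-c)^2>\lc(\alpha)$. Put each infected node in a set $B_0$ independently with probability $1-\rho$. Let $G'$ consist of the edges inside $B_0$ and the edges from $B_0$ to uninfected nodes, where each of the latter is kept independently with probability $1-\rho$.

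\begin{lem}
\label{lem:bp}
For every $\epsilon_0>0$, there are $L^{O(1)}$ local rules of bounded radius on $G'$, and a choice among them based on $G'$, such that the selected set $X_0\subset B_0$ satisfies w.h.p.
\begin{align*}
|X_0|\leq\epsilon_0n,\qquad\sum_{j\in B_0\setminus X_0:\ n^{c/2}<j\leq n^c}\frac1j\leq\epsilon_0L.
\end{align*}
\end{lem}
\begin{IEEEproof}
\emph{Ideal trees.} The \emph{ideal tree} of a node is generated by the following independent choices. An infected node of rank $y$ receives an extra neighbor of rank $j$ with probability $q_{yj}$ for each $j\neq y$. It receives a child of rank $j$ with probability $\Pr\{\pi(j)=y\}$ for each $j\in[n]\setminus[y]$. Unless $y=1$ or it was reached from its parent, it also receives a parent distributed as $\pi(y)$. Uninfected neighbors are leaves, and only their number is recorded. Each neighbor is kept with probability $1-\rho$.

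To any fixed depth, the neighborhoods in $G'$ of distinct nodes $i,j\in B_0$ can be coupled with independent ideal trees, with error probability
\begin{align}
L^{O(1)}(1/i+1/j).
\label{equ:coupling}
\end{align}
To see this, explore them one node at a time. Except with probability $n^{-2}$, at most $L^{O(1)}$ infected nodes are met. When a node of rank $y$ is explored, it is joined to another node already met with probability at most $L^{O(1)}/y$. Earlier steps have excluded at most $L^{O(1)}$ parents for each node. This changes the distribution of $\pi(y)$ by $L^{O(1)}/y$ and the probability of $\pi(l)=y$ by $L^{O(1)}/l^2$. So the step differs from the ideal one by $L^{O(1)}/y$ in total variation. The expected number of neighbors of rank $l\leq n$ is at most $CL^2/\max\{y,l\}$, and
\begin{align*}
\sum_{y\leq n}\frac1{\max\{i,y\}\max\{y,l\}}\leq\frac{L+2}{\max\{i,l\}}.
\end{align*}
Hence the sum of $1/y$ over the infected nodes of the truncated ideal tree of $i$ has mean $L^{O(1)}/i$. This proves \eqref{equ:coupling}.

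\emph{Messages.} We use bounded continuous functions $\phi_r:\mathbb R^{d_r}\ra\mathbb R^{d_{r+1}}$, which do not depend on $n$, and vectors $\mu_r\in\mathbb R^{d_{r+1}}$. Starting from $d_0=0$, define
\begin{align}
\xi^{r+1}_{x\ra z}\teq\frac1{\sqrt{(1-\rho)D}}\sum_{y\neq z:\ \{x,y\}\in G'}\Big(\phi_r(\xi^r_{y\ra x})-\frac nN\mu_r\Big),
\label{equ:message}
\end{align}
where the term $\phi_r(\cdot)$ is zero for uninfected $y$. Let $\xi^{r+1}_x$ be the same sum over all neighbors. In an ideal tree, a message sent along an extra edge by a node of rank $j$ is distributed as $\xi^r_j$. We call $\mu_r$ \emph{accurate} if each coordinate is within $2L^{-2}$ of that of $n^{-1}\sum_{j\leq n}\E\phi_r(\xi^r_j)$, computed in ideal trees.

Let $u_i\teq1-(\ln i)/L$. Suppose that the $\mu_r$ are accurate. We show by induction that, for suitable $\phi_r$, the messages of a node of rank $i$ in an ideal tree are asymptotically Gaussian, uniformly in $i$, with identity covariance and mean $m_r(u_i)$. Here $m_r:[0,1]\ra\mathbb R^{d_r}$ is continuous and $m_r(0)=0$.

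Assume this for $r$. Let $\E_w$ denote expectation under the Gaussian law with mean $m_r(w)$. Let $\ell_w(\xi)\teq\exp(m_r(w)\cdot\xi-|m_r(w)|^2/2)$ be its density with respect to the law for $w=0$. Since $\alpha<1$, the inner product
\begin{align*}
\langle h,h'\rangle\teq\E_0[hh']-\alpha\,\E_0[h]\,\E_0[h']
\end{align*}
is equivalent to the usual one on square integrable functions. We take the coordinates of $\phi_r$ to be orthonormal for it.

Consider \eqref{equ:message} at a node of rank $i$. The parent contributes $o(1)$. Before normalization, the extra neighbors contribute a sum with mean $o(L)$. Indeed, by \eqref{equ:model}, replacing each $q_{ij}$ by $q_{in}$ changes the mean by $o(L)$, and by accuracy the resulting mean is $O(DL^{-2})$. All but $o(n)$ infected nodes have $u_j=o(1)$. So the normalized covariance of the coordinates given by $h$ and $h'$ tends to
\begin{align*}
\E_0[hh']-2\alpha\,\E_0[h]\E_0[h']+\alpha\,\E_0[h]\E_0[h']=\langle h,h'\rangle.
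\end{align*}
The normalized summands are independent and $O(1/L)$, so this part is asymptotically standard Gaussian. The children contribute a sum with variance $O(L)$ and mean
\begin{align*}
(1-\rho)L\int_0^{u_i}\big(\E_w[h]-\alpha\E_0[h]\big)\,dw+o(L)=(1-\rho)L\int_0^{u_i}\langle h,\ell_w\rangle\,dw+o(L).
\end{align*}
This completes the induction, and $m_{r+1}(u)$ is the vector of inner products of the coordinates of $\phi_r$ with $\Theta(u)\teq\sqrt{\lambda_1}\int_0^u\ell_w\,dw$.

\emph{Divergence.} We have
\begin{align*}
\langle\Theta(u),\Theta(u')\rangle=\lambda_1\int_0^u\!\!\int_0^{u'}\big(e^{m_r(w)\cdot m_r(w')}-\alpha\big)\,dw'\,dw.
\end{align*}
The curve $\Theta$ is compact, and bounded continuous functions are dense. So we can choose $\phi_r$ to make $m_{r+1}(u)\cdot m_{r+1}(u')$ uniformly as close to this expression as we wish. For any fixed $r$, we can therefore make $m_r(u)\cdot m_r(u')$ uniformly close to the $r$th iterate, started from $0$, of the right-hand side of \eqref{equ:volterra} with $\lambda_1$ in place of $\lambda$. This iterate is a power series in $\lambda_1uu'$ with nonnegative coefficients, and its first $r$ coefficients are those of $\Psi$. It thus tends to infinity with $r$ at $u=u'=1-c$, and it is nondecreasing in $u'$.

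Take $r$ large, put $m_*\teq m_r(1-c)$, and let $X_0\teq\{x\in B_0:m_*\cdot\xi^r_x\geq|m_*|^2/2\}$. In ideal trees, for large $n$, a node of rank at least $n/L$ is selected with probability at most $\epsilon_0/2$. A node of rank at most $n^c$ is missed with probability at most $\epsilon_0/2$. By \eqref{equ:coupling} and Chebyshev's inequality, both claims of the lemma hold w.h.p.\ for any fixed accurate choice of the vectors $\mu_r$.

\emph{Choice of $\mu_r$.} The observer takes $\mu_r$, successively in $r$, to be the average of $\phi_r(\xi^r_x)$ over $x\in B_0$, with coordinates rounded to multiples of $L^{-2}$. There are $L^{O(1)}$ possible sequences of rounded vectors. For each of them, \eqref{equ:coupling} and Chebyshev's inequality show that all the averages are within $L^{-2}$ of their ideal values, except with probability $n^{-1+o(1)}$. So the chosen sequence is accurate w.h.p. The number of accurate sequences on the grid is bounded, and the lemma follows.
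\end{IEEEproof}

\section{}\label{app:filter}
This appendix completes the proof of Lemma \ref{lem:filter}. Divide the infected nodes independently and uniformly into $2/\rho$ classes. For each class $B$, we select a subset of $B$ by the procedure below, and $S$ is the union of these subsets. It suffices to show that, with probability arbitrarily close to one, the subset contains $B\cap[n^{\beta_*}]$, lies in $[n^{1.01\beta}]$, and has at least $n^\beta$ nodes.

\emph{Layers.} Let $\epsilon_0$ be a small constant, and put
\begin{align*}
\epsilon_r\teq2^{-20r}\epsilon_0,\qquad w_r\teq c\rho^22^{-2r-8},\qquad c_0\teq c,\qquad c_{r+1}\teq c_r-c2^{-r-2},\qquad I_r\teq(n^{c_{r+1}},n^{c_r}].
\end{align*}
In this appendix $c_r$ denotes these exponents, all of which exceed $c/2$. Let $R=O(\ln L)$ be the first index with $\epsilon_R\leq L^{-3}$. Distribute nodes outside $B$ independently into disjoint layers, so that an infected node lies in $B_0$ with probability $1-\rho$, in $B_r$ with probability $\rho2^{-r-3}$ for $1\leq r<R$, and in each of $B_R$ and $B_{R+1}$ with probability $\rho/8$. The remaining nodes are not used. Let $U_r\teq B_0\cup\dots\cup B_r$.

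A node $j\in B_r$ is an \emph{orphan} if $\pi(j)\notin U_r$. The \emph{weight} of a set of ranks is $L^{-1}\sum1/j$, summed over the set. Every node whose parent is in $B$ is an orphan. By \eqref{equ:model} and Chebyshev's inequality, the following hold w.h.p.
\begin{itemize}
\item For every $r\leq R$, the orphans in $B_r\cap I_r$ have weight at least $2w_r$.
\item For any fixed $0<b<b'\leq1$, the orphans of $B_R$ in $(n^b,n^{b'}]$ have weight at least $\rho^2(b'-b)/18$, and so do those of $B_{R+1}$.
\end{itemize}
Also, w.h.p.\ $|B\cap[j-1]|\geq0.4\rho j$ for all $L^2\leq j\leq n$.

Condition on the layers, on $G'$, and on the tree edges and extra edges inside $U_r$. Let $X\subset B_r$ be determined by this information, and let $x\notin U_r$ be infected. Apart from the parent of $x$, the number of neighbors of $x$ in $X$ is a sum of independent indicators. Extra edges contribute $p|X|+O(L|X|/n)$ to its mean. Each orphan $j\in X$ with $j>x$ is a child of $x$ with probability
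\begin{align}
\frac{1+o(1)}{|[j-1]\setminus U_r|},
\label{equ:orphan}
\end{align}
which lies between $(1-o(1))/j$ and $3/(\rho j)$ when $j\geq L^2$. All the Chernoff bounds below are applied under this conditioning.

\emph{Amplification.} Start from the set $X_0$ of Lemma \ref{lem:bp}. For $r<R$, let $X_{r+1}$ consist of the nodes of $B_{r+1}$ that have at least $p|X_r|+w_rL/2$ neighbors in $X_r$. Suppose that
\begin{align}
|X_r|\leq\epsilon_rn,\quad\text{and the orphans in $X_r\cap I_r$ have weight at least $w_r$}.
\label{equ:induction}
\end{align}
This holds w.h.p.\ for $r=0$ if $\epsilon_0\leq w_0$. By \eqref{equ:orphan}, a node of rank at most $n^{c_{r+1}}$ has on average at least $(1-o(1))w_rL$ children in $X_r$. A node of rank at least $n/L^9$ has on average $O(\ln L)$ of them. We have $w_rL\geq w_0L^{0.7}$, and the error $O(L\epsilon_r)$ in the mean is at most $w_rL/10$ if $\epsilon_0$ is small. Hence a node of $B_{r+1}$ of the first kind is missed, or one of the second kind is selected, with probability at most
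\begin{align*}
\exp\big(-C^{-1}\min\{w_r^2/\epsilon_r,\ w_rL\}\big)\leq\epsilon_r^2,
\end{align*}
for small $\epsilon_0$ and large $n$. By Markov's inequality, \eqref{equ:induction} fails for $r+1$ with probability at most $\epsilon_r^2/w_{r+1}+(\epsilon_r^2+L^{-9})/\epsilon_{r+1}$. The sum of these bounds is $O(\epsilon_0)+o(1)$.

Outside an event of this probability, $|X_R|\leq nL^{-3}$, and the nodes of $B_R\cap[n^{c/2}]$ that are not in $X_R$ have weight $o(1)$.

\emph{Cutting at a given rank.} For an integer $t\leq L^3$, let $Y_t$ consist of the nodes of $B_{R+1}$ with at least $t$ neighbors in $X_R$. Let $S_t$ consist of the nodes of $B$ with at least $\sqrt L$ neighbors in $Y_t$. Both sets decrease with $t$. Put $\zeta\teq\beta/400$, let $b\in\{\beta-2\zeta,\beta+3\zeta\}$, and define
\begin{align*}
M(x)\teq\sum_{j>x:\ j\text{ an orphan in }X_R}\frac1{|[j-1]\setminus U_R|},\qquad t(b)\teq\lceil M(n^b)\rceil.
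\end{align*}
The function $M$ is nonincreasing, and $M(n^{b-\zeta})=O(L)$. It drops by at least $\rho^2\zeta L/20$ on each of $(n^{b-\zeta},n^b]$ and $(n^b,n^{b+\zeta}]$. Extra edges to $X_R$ have mean $o(1)$. So, for some constant $a_1\in(0,1)$, a node of $B_{R+1}$ belongs to $Y_{t(b)}$ with probability at least $1-n^{-a_1}$ if its rank is at most $n^{b-\zeta}$, and with probability at most $n^{-a_1}$ if its rank exceeds $n^{b+\zeta}$. By Markov's inequality, w.h.p.\ the set $Y_{t(b)}$ has $O(n^{1-a_1/2})$ nodes, its part beyond $n^{b+\zeta}$ has weight at most $n^{-a_1/2}$, and its orphans in $(n^{b-2\zeta},n^{b-\zeta}]$ have weight at least $\rho^2\zeta/20$.

Apart from its parent, a node of $B$ of rank above $n^{b+\zeta}$ then has on average at most $n^{-a_1/3}$ neighbors in $Y_{t(b)}$. It lies in $S_{t(b)}$ with probability at most $n^{-a_1(\sqrt L-1)/3}=o(1/n)$. A node of $B$ of rank at most $n^{b-2\zeta}$ has on average at least $\rho^2\zeta L/21$ neighbors in $Y_{t(b)}$. It is missed with probability at most $n^{-a_2}$, for some constant $a_2\in(0,\beta)$. With $\beta_*\teq a_2/2$, we obtain w.h.p.
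\begin{align*}
B\cap[n^{\beta_*}]\subset S_{t(b)}\subset[n^{b+\zeta}],\qquad|S_{t(b)}|\geq n^{b-3\zeta}.
\end{align*}

The observer selects $S_t$ for the largest $t$ with $|S_t|\geq n^\beta$. By the last display, $t(\beta+3\zeta)\leq t<t(\beta-2\zeta)$. Hence $B\cap[n^{\beta_*}]\subset S_t\subset[n^{\beta+4\zeta}]$, as required.

Once the vectors $\mu_r$ and $O(\ln L)$ integer thresholds of size at most $L^3$ are fixed, the whole procedure is a local rule. There are $n^{o(1)}$ ways to fix them. This proves Lemma \ref{lem:filter}.

\section{}\label{app:reference}
This appendix proves Lemma \ref{lem:reference}.

\emph{A net of rates.} Let $\nu\teq L^{-2/3}$, and let $g(s)=e^{s/\delta}h(s)$ be $K$-admissible. Round $h$ up to an integer power of $1+\nu$, and then move each jump to the right to the next multiple of $1/K$. Multiplying the result by $e^{s/\delta}$ gives a function $\bar g$ with $g\leq\bar g\leq2K$. There are $J=O(\nu^{-1}\ln(2K))$ relevant powers. So $\bar g$ ranges over a set $\mathcal H_K$ of size at most $(K\tau+2)^J$, and $\bar g\leq(1+\nu)g$ outside a set of length $J/K$. Therefore
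\begin{align}
\ln(K^2|\mathcal H_K|)+\int_0^\tau\frac{(g-\bar g)^2}{\bar g}\,ds\leq C\big(KL^{-1/3}+L^{2/3}\ln^2(KL)\big)=o(K+L).
\label{equ:net}
\end{align}
The last estimate is seen by treating $K\leq L^2$ and $K>L^2$ separately.

Let $\omega_y$ and $\bar\omega_y$ be the infection rates of an uninfected node $y$ in the processes with $g$ and $\bar g$. The function $w_g^2/w_{\bar g}$ is the density of the process with rates $\omega_y^2/\bar\omega_y$, multiplied by the exponential of the time integral of $\sum_y(\omega_y-\bar\omega_y)^2/\bar\omega_y$, summed over uninfected nodes. This sum is at most $(g-\bar g)^2/\bar g$. By the Cauchy--Schwarz inequality,
\begin{align}
\sum_{A'}\frac{Z_g(H,A')^2}{Z_{\bar g}(H,A')}\leq\exp\Big(\int_0^\tau\frac{(g-\bar g)^2}{\bar g}\,ds\Big).
\label{equ:chi}
\end{align}

It now suffices to construct, for each $K$ and each $\bar g\in\mathcal H_K$, a function $Q_{K,\bar g}\geq0$ with
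\begin{align}
\E\sum_AQ_{K,\bar g}(G,A)\leq2,\qquad Q_{K,\bar g}(G,A)\geq\kappa_KZ_{\bar g}(G-W,A\setminus W)\quad\text{for all }W\subset A,\ |W|=K.
\label{equ:envelope}
\end{align}
Indeed, by \eqref{equ:net} and \eqref{equ:chi}, the lemma then holds with
\begin{align*}
Q\teq\sum_{K=1}^n\frac1{K^2|\mathcal H_K|}\sum_{\bar g\in\mathcal H_K}Q_{K,\bar g},\qquad R_g\teq\frac{Z_{\bar g}}{K^2|\mathcal H_K|}.
\end{align*}
For $K>K_0$, we take $\binom NK^{-1}\sum_{W\subset A,\,|W|=K}Z_{\bar g}(G-W,A\setminus W)$, whose sum over $A$ is $1$. In the rest of this appendix, $K\leq K_0$.

\emph{Inserting one node.} Fix $M$ with $f(M)\leq\theta/2$. Let $H$ have at least $N-K_0$ nodes. Call $(H,\sigma)$ \emph{weakly regular} if \eqref{equ:regular} holds with $3\eta$ in place of $2\eta$ and $2C_0$ in place of $C_0$. Let $x$ be a node outside $H$, and let $\Gamma$ be its set of neighbors in $H$. Write $\iota(s)$ for the factor by which $w_{\bar g}$ changes when $x$ is added with age $s$. We call $x$ \emph{typical} for $(H,\sigma)$ if $\Gamma$ contains at most $2D$ infected nodes and
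\begin{align*}
\int_0^M\iota(s)\,ds\geq(1-\theta)\frac nN.
\end{align*}
We claim that if $(H,\sigma)$ is weakly regular and $\Gamma$ contains each node of $H$ independently with probability $p$, then for large $n$, $x$ is typical with probability at least $1-n^{-2}$.

Since $\bar g\leq2K_0$, we have $\int_0^\tau\bar g/N=o(1)$ and $p\bar g=o(D)$. By the definition of $w_{\bar g}$,
\begin{align*}
\iota(s)\geq(1-o(1))\frac nN\,\Sigma_1(s)\,e^{-\Sigma_2(s)+\Sigma_3(s)},
\end{align*}
where
\begin{align*}
\Sigma_1(s)\teq\sum_{y\in\Gamma:\ \sigma_y>s}\frac1D,\qquad
\Sigma_2(s)\teq\sum_{y\in\Gamma}\frac{|s-\sigma_y|}\delta,\qquad
\Sigma_3(s)\teq\sum_{y\in\Gamma:\ 0<\sigma_y<s}\ln\Big(1+\frac1{b(y)+p\bar g(\sigma_y)}\Big).
\end{align*}
By weak regularity, all but $3\sqrt\eta\,n$ infected nodes satisfy $b(y)\leq D(f(\sigma_y)+\sqrt\eta)$. For $s\leq M$, we decrease $\Sigma_3$ by keeping only these nodes and replacing their terms by $(1-o(1))/(Df(\sigma_y))$. Up to $o(1)$, the three sums then have the means
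\begin{align*}
f(s),\qquad\int_0^s(1-\alpha f)+\int_s^\infty\alpha f,\qquad\int_0^s\frac{-f'}f=\int_0^s(1-\alpha f).
\end{align*}
Each sum has independent terms of size $O(1/L)$ and total variance $O(1/L^2)$. By Bennett's inequality, a deviation of any fixed size has probability $\exp(-\Omega(L\ln L))$. The same holds for $|\Gamma|/\delta$. The sums $\Sigma_1$ and $\Sigma_3$ are monotone in $s$, and $\Sigma_2$ is $(|\Gamma|/\delta)$-Lipschitz. So a finite grid makes the estimates uniform on $[0,M]$. In particular, $\Sigma_1(0)\leq2$. Since $\exp(-\int_s^\infty\alpha f)=1-\alpha f(s)$, we obtain
\begin{align*}
\frac Nn\,\iota(s)\geq f(s)(1-\alpha f(s))-\frac\theta{2M}=-f'(s)-\frac\theta{2M}\qquad(0<s\leq M)
\end{align*}
with the required probability. Integration proves the claim.

\emph{Inserting many nodes.} Define
\begin{align*}
Q_{K,\bar g}(G,A)\teq\sum_{B\subset A:\ |B|\leq K_0}\Big(\frac{(1-\theta)n}N\Big)^{|B|}\int w_{\bar g}(G-B,\sigma)\,d\sigma.
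\end{align*}
The integral is over the ages with infected set $A\setminus B$ for which $(G-B,\sigma)$ is weakly regular and \emph{no} node of $B$ is typical. Given $G-B$, the nodes of $B$ have independent neighbor sets in $G-B$. By the claim,
\begin{align*}
\E\sum_AQ_{K,\bar g}(G,A)\leq\sum_B\Big(\frac nN\cdot\frac1{n^2}\Big)^{|B|}\leq\Big(1+\frac1{nN}\Big)^N\leq2.
\end{align*}

For the lower bound in \eqref{equ:envelope}, fix $G$, $A$, and $W$. Start with $B=W$ and a regular pair $(G-W,\sigma)$ with infected set $A\setminus W$. As long as $B$ contains a node that is typical for the current pair, remove the one with the smallest label from $B$ and give it an age in $(0,M]$. By the definition of typicality, the quantity $((1-\theta)n/N)^{|B|}w_{\bar g}(G-B,\sigma)$ before the step is at most its integral over the new age after the step. Each step adds one node of age at most $M$ and increases $\sum_yb(y)$, summed over infected nodes, by at most $2D$. There are at most $K_0=o(\eta n)$ steps, so the pair stays weakly regular.

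The procedure thus ends at a pair $(B,\sigma)$ that is counted in $Q_{K,\bar g}$. The initial ages are the restriction of the final ones, and the final ages determine the whole sequence of steps. Hence no final pair is counted twice. Integrating over the initial ages gives \eqref{equ:envelope}.

\section{}\label{app:tree}
This appendix derives Theorem \ref{thm:tree}(a) and (b). We use the standard P\'olya urn description of uniform attachment (cf.\ \cite{BDL}). The fraction of $[k]$ in the subtree of a node $x$ converges almost surely to a limit $W_x$. For the successive children $y$ of $x$, the ratios $W_y/W_x$ have the form $U_1,\ (1-U_1)U_2,\ (1-U_1)(1-U_2)U_3,\dots$, with independent uniform variables that are also independent for different $x$. These ratios sum to one and have intensity $dw/w$ on $(0,1)$. Hence, for $d\geq1$, the expected number of nodes at depth $d$ with $W_x>1/2$ is
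\begin{align*}
\int_{1/2}^1\frac{(\ln(1/w))^{d-1}}{(d-1)!}\,\frac{dw}w=\frac{(\ln2)^d}{d!}.
\end{align*}
There is at most one such node at each depth, and almost surely no $W_x$ equals $1/2$. So these nodes form a finite path from node $1$. At its last node, the limiting fractions of the branches sum to one and are all less than $1/2$. Their convergence is therefore uniform, and their maximum is less than $1/2$. This node equals $c_k$ for all large $k$, which gives both (a) and (b).

\end{document}
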